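# Dataset Distillation for All Dot-Product Kernels at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled dataset is meant to train models other than the one it was made for. Nguyen, Chen and Lee observed that datasets distilled through kernel ridge-regression (KRR) do transfer, even when most of their pixels are noise. We prove that transfer among all fully-connected kernels costs almost nothing, and we determine the cost of corruption.

Suppose that test inputs are isoperimetric in dimension $d$ and that a fraction $\rho$ of each synthetic image is noise. Then any dataset of polynomial size can be compressed, at constant accuracy, by a factor $(1+(1-\rho)^2d)/d^{o(1)}$. On this one dataset, every non-degenerate dot-product kernel reproduces the original model up to its output bias, across the usual range of ridge parameters.

The factor is optimal. In particular, transferable synthetic images save a power of $d$ over natural ones exactly when polynomially more than $\sqrt d$ of their pixels are learned. We also obtain a factor-$d$ compression for spectrally bounded mean-field networks beyond the lazy regime.

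## 1 Introduction

Dataset distillation replaces a training set by a much smaller synthetic one (Wang et al., 2018). If the downstream learner were known, one could simply send it a trained model. The reason to send data is that the recipient may choose the architecture.

Nguyen, Chen and Lee (2021) asked which datasets, under constraints on size or signal, lead to approximately the same model. Their Kernel Inducing Points (KIP) algorithm found datasets with three properties:

- They are far smaller than natural datasets of equal quality.
- They transfer across kernels and to neural networks.
- They tolerate having 90% of their pixels frozen at noise.

Subsequent bounds on distilled size for KRR fix one kernel and one ridge parameter, and solve for labels that suit that pair. Such labels carry no guarantee for another kernel. This leaves the following question open.

**Question:** *How small, and how corrupted, can a dataset be if it must teach a specific model to a learner whose architecture and regularization are not known in advance?*

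We answer it, up to subpolynomial factors, for the infinite-dimensional family of dot-product kernels. On the sphere, this family contains the RBF kernel and the neural tangent (NTK) and Gaussian process (NNGP) kernels of fully-connected networks of every depth.

### 1.1 Summary of contributions

- **One dataset for all kernels.** We construct a single dataset that serves all dot-product kernels able to represent the model at a given norm (Theorem 1). The model may have been learned from an arbitrary training set (Corollary 1).

- **Matching lower bounds** (Theorem 2).
  1. *Compression:* knowing the kernel in advance would save at most a factor $d^{o(1)}$. Subset selection needs $d^{1-o(1)}$ times more points than our dataset, even with optimal labels.
  2. *Corruption:* the compression factor $1+(1-\rho)^2d$ is optimal as soon as the dataset must serve two ridge values.
  3. *Symmetry:* without rotation invariance, a list of $d$ kernels can rule out compression altogether.

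- **Beyond the lazy regime.** A related construction serves any finite list of stable convex learners, including convolutional NNGP kernels and feature-learning mean-field networks (Theorem 3).

## 2 Setup

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$, labels are real, and $P$ is the distribution of test inputs.

**Definition 1.** The distribution $P$ is *$q$-isoperimetric* if it has mean zero and every Lipschitz function $g$ satisfies
$$\operatorname{Var}_P(g)\le q^{-1}\,\mathbb E_P|\nabla g|^2, \tag{1}$$
where $|\nabla g|$ is the local slope of $g$ on the sphere.

Applying (1) to the coordinates gives $q\le d-1$, and the uniform distribution attains this value. Even densities bounded above and below by constants have $q\asymp d$. A standard consequence of (1), due to Gromov and Milman (1983), is that for absolute constants $C,c>0$ and every unit vector $u$,
$$P(|u\cdot z|>t)\le Ce^{-ct\sqrt q}. \tag{2}$$

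**Definition 2.** A *dot-product learner* is a pair $(K,\lambda)$ with
$$K(x,x')=\sum_{j\ge0}a_j(x\cdot x')^j,\qquad a_j\ge0,\quad \sum_j a_j\le1,\quad 0\le\lambda\le1 .$$
On a dataset $(X,y)$ it returns $F^{K,\lambda}=K_{\cdot X}(K_{XX}+\lambda I)^{-1}y$.

No smoothness is assumed, so the ReLU NTK is included after normalization.

**Definition 3.** A *teacher of degree $k$* is a function $f(x)=\sum_{j\le k}\langle T_j,x^{\otimes j}\rangle$, together with the symmetric tensors $T_j$. Its *cost* for $K$ is
$$B_K(f)=\sum_{j\le k}\|T_j\|^2/a_j,$$
with Frobenius norms and $0/0=0$. The *error* of a model $F$ is $\operatorname{Var}_P(F-f)$.

The cost bounds the squared norm $\|f\|_K^2$ in the reproducing kernel Hilbert space of $K$.

The error is the mean-square distance after the output bias of $F$ has been reset. Error at most $\epsilon$ is therefore strong $\epsilon$-approximation in the sense of Nguyen et al., for KRR followed by this one-number correction. Appendix A shows that the correction is necessary.

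**Definition 4.** Let $s=(1-\rho)d$ be an integer. Draw i.i.d. *seeds* $(z_i,M_i)$, independently of the teacher, where $z_i\sim P$ and $M_i$ is an independent uniform set of $s$ coordinates. A dataset with inputs $x_1,\dots,x_m$ is *$\rho$-corrupted* if each $x_i$ agrees with $z_i$ outside $M_i$. We write
$$\Gamma=1+(1-\rho)^2q .$$

This is the corruption scheme of $\mathrm{KIP}_\rho$, with the noise drawn from $P$.

**Example: natural data.** Fix one learner with $\lambda>0$ and $B_K(f)\le B$. Some number of i.i.d. examples, at most $2B/\epsilon$, gives expected error at most $\epsilon$ (see Lemma 1). Thus $B/\epsilon$ is the baseline against which we measure compression.

## 3 Kernel-Agnostic Inducing Points

The construction rests on two observations.

**Residuals can be amplified.** Adding a correctly labeled example increases the optimal KRR objective by about its squared residual. That objective never exceeds the cost of the teacher. By isoperimetry, moving the free pixels of a random image along the gradient of the residual enlarges the squared residual by a factor of almost $\Gamma$. So few such examples can be added before the error becomes small.

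**Few kernels need to be consulted.** If images are moved only slightly, they stay nearly orthogonal. All high-degree terms of a kernel then act together as a ridge, which leaves boundedly many parameters. The trained model is analytic in these parameters, so a polylogarithmic grid controls all of them.

Fix integers $k,b\ge1$ and $\eta\in(0,1)$, and set
$$\theta=q^{-\eta/4},\quad \gamma=q^{-11b},\quad J=\max\{k,\lceil 44b/\eta\rceil\},\quad p=J+2,\quad r=\lceil\log^2q\rceil .$$

**Surrogate learners.** A vector $w=(w_0,\dots,w_{J+1})\in(0,2]^p$ defines KRR with kernel $\sum_{j\le J}w_j(x\cdot x')^j$ and ridge $w_{J+1}$. Write $F_w$ for its model on the current dataset and $B_w(f)$ for the teacher's cost.

Cover $[\gamma,2]^p$ by products of the intervals $[2^{-l},2^{1-l}]$, $0\le l\le\lceil\log_2(1/\gamma)\rceil$. *Keep* a box if it contains a point with $B_w(f)\le B$. Then $B_w(f)\le2B$ throughout that box.

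In each kept box take the product grid with $r+1$ Chebyshev points per side. Let $\mathcal W$ be the union of these grids, so that $|\mathcal W|=O(\log^{3p}q)$. Put
$$\Lambda=1+\tfrac2\pi\log(r+1),\qquad \epsilon'=\epsilon/(4\Lambda^{2p}).$$

**Search arcs.** Given a polynomial $h$ and a seed $(z,M)$, let $z_M$ be $z$ with its coordinates outside $M$ set to zero. Among vectors supported on $M$, orthogonal to $z_M$ and of length $|z_M|$, let $u$ maximize $u\cdot\nabla h(z)$. Define
$$x(t)=z-z_M+z_M\cos t+u\sin t. \tag{3}$$
If $s\le1$, set $x(t)=z$. The arc lies on $\mathbb S$, changes only coordinates in $M$, and satisfies $|x(t)-z|\le|t|$.

> **Algorithm 1: Kernel-Agnostic Inducing Points**
>
> **Require:** a teacher $f$, a cost bound $B$, an accuracy $\epsilon$ and a corruption fraction $\rho$.
>
> 1. Start with the empty dataset, on which every model is zero.
> 2. **While** some $w\in\mathcal W$ has $\operatorname{Var}_P(f-F_w)>\epsilon'$:
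>    - Set $h=f-F_w$, and then draw the next seed.
>    - Let $x$ maximize $|h|$ on the arc $\{x(t):|t|\le\theta\}$.
>    - Append the example $(x,f(x))$.
> 3. **Return** the dataset.

Each round needs $|\mathcal W|$ linear solves and variance evaluations, one gradient and one line search. The algorithm never differentiates through training.

## 4 Results

### 4.1 Kernel to Kernel Results

**Theorem 1.** *Fix $k,b,\eta$, and let $q$ be sufficiently large in terms of these alone. Let $P$ be $q$-isoperimetric, let $f$ be a teacher of degree $k$, and let $1\le B\le q^b$ and $q^{-b}\le\epsilon\le1$. With probability at least $1-q^{-\eta/4}$, Algorithm 1 returns a $\rho$-corrupted dataset of size*
$$m\le \frac{q^{\eta}}{1+(1-\rho)^2q}\cdot\frac B\epsilon$$
*on which*
$$\operatorname{Var}_P(F^{K,\lambda}-f)\le\epsilon$$
*holds simultaneously for all dot-product learners with $B_K(f)\le B$ and*
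$$\lambda+\sum_{j>J}a_j\ge q^{-b}. \tag{4}$$

Condition (4) holds for every $\lambda\in[q^{-b},1]$. For a fixed non-polynomial kernel and large $q$, it also holds at $\lambda=0$.

Because the guarantee is simultaneous, the recipient may tune the kernel and ridge after seeing the dataset. The proof also covers any kernel within $q^{-11b}$ of such a $K$ in supremum norm.

The restriction to polynomial teachers disappears when the teacher is a trained model.

**Corollary 1.** *Fix $b,\eta$, let $q$ be sufficiently large, and let $P$ be $q$-isoperimetric. Let $D=(X,y)$ be any dataset of $n\le q^b$ points on $\mathbb S$ with $\|y\|^2\le n$. Let $F_D$ be the model learned from $D$ by a dot-product learner $(K^0,\lambda_0)$ with coefficients $a_j^0$. Suppose that $K^0_{XX}+\lambda_0I\succeq\nu I$ and that $\nu,\epsilon\in[q^{-b},1]$.*

*With probability $1-o(1)$ over the seeds, there is a $\rho$-corrupted dataset of size at most*
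$$\frac{q^{\eta}}{1+(1-\rho)^2q}\cdot\frac{n}{\nu\epsilon}$$
*on which $\operatorname{Var}_P(F^{K,\lambda}-F_D)\le\epsilon$ for all dot-product learners that satisfy (4), with a constant $J=J(b,\eta)$, and*
$$a_j\ge q^{-\eta/3}a_j^0\qquad(0\le j\le12b). \tag{5}$$

Any fixed kernel whose coefficients are all positive satisfies (4) and (5) for large $q$, at every $\lambda\in[0,1]$. This covers the RBF kernel, and the NTK and NNGP kernels of fully-connected ReLU networks of any depth with positive bias variance. Nothing is assumed about how $D$ was generated.

For a fixed number $C$ of classes, run Algorithm 1 over pairs of a grid point and a class, with threshold $\epsilon'/C$. When costs and errors are summed over classes, the same proof gives the size bound multiplied by $C$.

### 4.2 Size and Corruption Results

Let $P$ be uniform and fix $k\ge2$. Put $N=\binom dk$ and $\kappa^2=d(d+2)\cdots(d+2k-2)$. For $k$-element sets $I$ of coordinates, write $x^I=\prod_{i\in I}x_i$. The functions $e_I(x)=\kappa x^I$ are orthonormal spherical harmonics with mean zero. For $\sigma\in\{\pm1\}^N$ define
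$$f_\sigma=N^{-1/2}\sum_I\sigma_Ie_I .$$
This teacher has variance $1$ and cost $\kappa^2/(k!\,a_k)\asymp d^k/a_k$. Say that a learner *learns* a teacher if its error is at most $1/144$.

**Theorem 2.** *There is $c=c(k)>0$ such that the following hold for large $d$. In every part the labels of the dataset are arbitrary.*

1. *With probability $1-e^{-cN}$ or more over uniform $\sigma$, every dataset on which even one dot-product learner learns $f_\sigma$ has*
$$m\ge c\,d^{k-1}.$$
*If its inputs come from a pool of $n\ge2$ points chosen independently of $\sigma$, then $m\ge c\,d^k/\log n$.*

2. *Let $k$ be odd. With probability at least $0.9$ over $\sigma$ and the seeds, every $\rho$-corrupted dataset on which the kernel $(x\cdot x')^k$ learns $f_\sigma$ at both $\lambda=\frac12$ and $\lambda=1$ has*
$$m\ge\frac{c\,d^k}{1+(1-\rho)^2d}.$$

3. *There are $d$ kernels $K_j(x,x')=\sum_I\omega_{j,I}\,x^Ix'^I$, with all $\omega_{j,I}\in\{1,2\}$, such that every dataset on which they all learn $f_{(1,\dots,1)}$ has $m\ge c\,d^k$.*

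Take odd $k\ge3$ and $B$ a constant multiple of $\kappa^2$, no smaller than $\kappa^2/k!$. For a typical $f_\sigma$, Theorems 1 and 2 show that the smallest $\rho$-corrupted dataset serving all dot-product learners with cost at most $B$ and $\lambda\in[1/d,1]$ has size
$$\frac{d^{\,k+o(1)}}{1+(1-\rho)^2d}.$$

With $s$ learned pixels per image, the compression factor is $1+s^2/d$, so its threshold lies at $s=\sqrt d$. Corrupting any fixed fraction $\rho<1$ leaves the exponent $k-1$ unchanged. By Part 1, selecting and relabeling images from a pool of polynomial size cannot improve on the exponent $k$.

### 4.3 Kernel to Neural Network Results

A *convex learner* consists of a convex set $\Theta$, an affine map $\vartheta\mapsto F_\vartheta\in C(\mathbb S)$, a regularizer $\Omega:\Theta\to[0,\infty)$ and a ridge $\lambda>0$. It returns a minimizer, assumed to exist, of
$$\Omega(\vartheta)+\lambda^{-1}\sum_i(F_\vartheta(x_i)-y_i)^2. \tag{6}$$
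Call it *$L$-stable* if, for all $\vartheta,\vartheta',x,x'$, the function $g=F_\vartheta-F_{\vartheta'}$ satisfies
$$|g(x)-g(x')|^2\le2L^2|x-x'|^2\Big[\Omega(\vartheta)+\Omega(\vartheta')-2\Omega\big(\tfrac{\vartheta+\vartheta'}2\big)\Big]. \tag{7}$$

**Example 1: Lipschitz kernels.** KRR with an $L$-Lipschitz feature map is $L$-stable, with $\Omega=\|\cdot\|_K^2$. This includes convolutional ReLU NNGP kernels, with or without average pooling.

**Example 2: mean-field networks.** For a 1-Lipschitz activation $\psi$ and an output scale $A>0$, let
$$F_\mu(x)=A\int\xi\,\psi(v\cdot x+v_0)\,d\mu(\xi,v,v_0),\qquad \Omega(\mu)=A^2\,\mathrm{KL}(\mu\|\mu_0).$$
Under $\mu_0$, the sign $\xi$ is uniform and $(v,v_0)$ is an independent standard Gaussian vector. Then (6) is the free energy associated with noisy gradient descent on a wide two-layer network (Mei et al., 2018). The lazy regime is the limit $A\to\infty$.

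Let $\Theta$ consist of the probability measures with finite $\Omega$ that obey the spectral bound $\int vv^\top d\mu\preceq SI$. Appendix D shows that this learner is $\sqrt{2S}$-stable for every $A$. It also shows that on data labeled by $F_{\mu^*}$, the unconstrained minimizer obeys the bound with $S=4\,\mathrm{KL}(\mu^*\|\mu_0)+2$.

**Theorem 3.** *Let $P$ be $q$-isoperimetric. Consider $R$ convex learners, each $L$-stable with ridge at most $L^2/q$. Suppose that each represents $f$ by a parameter with $\Omega\le B$. Then there is a dataset labeled by $f$, of size at most*
$$\frac{32RL^2}{q}\cdot\frac B\epsilon,$$
*on which all $R$ learners have error at most $\epsilon$.*

For instance, train the network of Example 2 with ridge $1$ on any $n$ examples with $\|y\|^2\le n$. Comparison with $\mu_0$ shows that the result has $\Omega\le n$. The same network, retrained with ridge at most $2S/q$, therefore recovers it from at most $64Sn/(q\epsilon)$ synthetic examples, whatever the value of $A$.

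## 5 Related Work

**Distillation for one learner.** Maalouf et al. (2023) obtain distilled sets of size nearly linear in the effective dimension of a shift-invariant kernel. Izzo and Zou (2023) and Chen et al. (2024) study exact recovery. The latter need one point per class for surjective feature maps, and about as many points as features in general. For polynomial kernels of degree $k$, the number of features is of order $d^k$. Kinoshita et al. (2026) treat multi-index targets for a two-layer network with a fixed reference initialization.

For the single kernel $(x\cdot x')^k$, size $O(d^{k-1})$ follows from bounds on Waring rank (Blekherman and Teitler, 2015), using labels tailored to the kernel and ridge. Theorem 1 attains this exponent with one set of inputs and labels for the entire family, and under corruption.

**Distillation for many learners.** Luo and Xu (2025) bound the loss over a family of contractive training procedures in terms of its covering entropy, at the sampling rate $m^{-1/2}$ plus a residual term. Their bounds do not exhibit a dimensional gain over natural data. Teaching several or unknown learners is studied by Zhu et al. (2017) and Dasgupta et al. (2019).

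**Greedy selection.** Adding a point of largest residual is the $f$-greedy rule of kernel interpolation (Wenzel et al., 2023). It also appears in iterative teaching (Zhang et al., 2023). Lemma 1 is standard (Zhdanov and Kalnishkan, 2013).

**Isoperimetry.** We use isoperimetry to gain a factor of the dimension, as Bubeck and Sellke (2021) do in their law of robustness. Ilyas et al. (2019) observed that adversarial perturbations suffice to train new models.

**Approximation theory.** That high-degree terms act as a ridge is familiar from Ghorbani et al. (2021). Exploiting analytic dependence on parameters is standard for parametric equations (Cohen and DeVore, 2015). Lower bounds by sign counting follow Maiorov (1999).

## 6 Conclusion

Among dot-product kernels, a distilled dataset can be architecture-independent at nearly the size required for one known kernel. Its optimal compression factor under corruption is $1+(1-\rho)^2d$, up to $d^{o(1)}$.

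The results have limits. Theorem 1 is asymptotic, has large constants and uses real-valued labels. It teaches one common model, rather than the different model each kernel would learn from the original data. Theorem 3 requires its learners to be listed in advance and does not treat corruption. We do not analyze KIP's own iterates or feature learning in deep finite networks, and we make no privacy claim.

## A Remarks on the Definition of Error

Theorem 1 would be false without the bias correction. Take $f\equiv1$ and $K\equiv1/B$, so that $B_K(f)=B$. On $m$ examples, KRR returns the constant $\sum_iy_i/(m+\lambda B)$.

If this constant is within $1/4$ of $1$ at both $\lambda=\frac12$ and $\lambda=1$, then $(m+B)/(m+B/2)\le5/3$. Hence $m\ge B/4$, and no dimensional gain is possible.

## B Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *Let $K$ be a kernel, let $\lambda>0$, and let all labels be given by a function $f$ with $\|f\|_K<\infty$. Write $F_X$ for the KRR model on inputs $X$, and put $\Psi(X)=y^\top(K_{XX}+\lambda I)^{-1}y$, with $\Psi(\emptyset)=0$. Then $\Psi(X)\le\|f\|_K^2$, and appending a point $x$ increases $\Psi$ by at least*
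$$\frac{(f(x)-F_X(x))^2}{K(x,x)+\lambda}.$$

*Proof.* The quantity $\Psi(X)$ is the minimum of $\|F\|_K^2+\lambda^{-1}\|F(X)-y\|^2$ over $F$. Substituting $F=f$ gives the first claim. By the Schur complement formula, the increment equals
$$\frac{(f(x)-F_X(x))^2}{K(x,x)+\lambda-K_{xX}(K_{XX}+\lambda I)^{-1}K_{Xx}}.$$
The denominator is positive and at most $K(x,x)+\lambda$. ∎

Summing over i.i.d. inputs gives $\sum_{t\ge0}\mathbb E\|f-F_{X_t}\|^2_{L^2(P)}\le2B$ for a dot-product learner of cost at most $B$. This proves the example in Section 2.

**Lemma 2.** *There is $c_J>0$ such that, for every polynomial $h$ of degree at most $J$ and every $\theta\in(0,1]$, the arc (3) through a random seed satisfies*
$$\mathbb E\max_{|t|\le\theta}h(x(t))^2\ge c_J\,\theta^2\,\Gamma\,\operatorname{Var}_P(h).$$

*Proof.* Let $\varphi(t)=h(x(t))$ and $H=\max_{|t|\le\theta}|\varphi(t)|$. Taking $t=0$ gives
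$$\mathbb EH^2\ge\operatorname{Var}_P(h). \tag{8}$$
If $s\le1$ then $\Gamma\le2$, and we are done. Assume $s\ge2$.

Let $g$ be the spherical gradient of $h$ at $z$, so that $g\cdot z=0$. By the choice of $u$ and Lagrange's identity,
$$\varphi'(0)^2=|z_M|^2|g_M|^2-(z_M\cdot g_M)^2=\sum_{i<j,\ i,j\in M}(z_ig_j-z_jg_i)^2 .$$
The same sum over all pairs equals $|g|^2$. Each pair lies in $M$ with probability $\frac{s(s-1)}{d(d-1)}\ge\frac12(1-\rho)^2$. Hence (1) gives
$$\mathbb E\varphi'(0)^2\ge\tfrac12(1-\rho)^2q\operatorname{Var}_P(h). \tag{9}$$

The function $\varphi$ is a trigonometric polynomial of degree at most $J$. So $Q(v)=(1+v^2)^J\varphi(2\arctan v)$ is an algebraic polynomial of degree at most $2J$. It is bounded by $2^JH$ for $|v|\le\tan(\theta/2)$. Bernstein's inequality at the midpoint of this interval gives
$$2|\varphi'(0)|=|Q'(0)|\le \frac{2J\cdot2^JH}{\tan(\theta/2)}.$$
Thus $H\ge\theta|\varphi'(0)|/(J2^{J+1})$. Square this, apply (9), and average the result with (8). ∎

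**Proof of Theorem 1.** Implied constants depend only on $k,b,\eta$. Put $m_*=q^\eta B/(\epsilon\Gamma)\le q^{3b}$. Write $\mathrm{sd}$ for standard deviation under $P$. It is a seminorm bounded by the $L^2(P)$ norm.

*Step 1: the algorithm stops early.* Let $\Psi_w$ be the potential of Lemma 1 for the surrogate $w$, and let $\Phi=\sum_{w\in\mathcal W}\Psi_w$. Every summand is nondecreasing, and $\Phi\le2B|\mathcal W|$ at all times.

In each round, $h$ is a polynomial of degree at most $J$ that is fixed before the seed is drawn. The denominator in Lemma 1 is at most $2p$. By Lemmas 1 and 2, conditionally on the past, each round increases $\Phi$ in expectation by at least $c_J\theta^2\Gamma\epsilon'/(2p)$. Summing over rounds, their number $m$ satisfies
$$\mathbb Em\le\frac{4pB|\mathcal W|}{c_J\theta^2\Gamma\epsilon'}\le m_*\,q^{-\eta/2}(\log q)^{O(1)}.$$
By Markov's inequality, $m\le m_*$ except with probability $\frac12q^{-\eta/4}$.

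*Step 2: the inputs are nearly orthogonal.* We have $\theta\sqrt q\ge q^{1/4}$. By (2) and a union bound, $|z_i\cdot z_j|\le\theta$ for all distinct $i,j\le m_*$, except with probability $Cq^{6b}e^{-cq^{1/4}}\le\frac12q^{-\eta/4}$. Since $|x_i-z_i|\le\theta$, this gives
$$|x_i\cdot x_j|\le3\theta\qquad(i\ne j). \tag{10}$$

Fix an outcome with $m\le m_*$ and (10). The rest of the proof is deterministic. We may assume that some learner has $B_K(f)\le B$. Then $|f|\le\sqrt B$ on $\mathbb S$, so $\|y\|\le\sqrt{mB}\le q^{2b}$.

*Step 3: from the grid to all surrogates.* We use two facts about interpolation at $r+1$ Chebyshev points (Trefethen, 2013, Theorems 8.2 and 15.2):

- The Lebesgue constant is at most $\Lambda$.
- A function analytic and bounded by $H$ in the Bernstein ellipse of parameter $2$ is interpolated with error at most $4H2^{-r}$.

Fix a kept box. Each side has the form $[t,2t]$ with $\gamma/2\le t\le1$. Its ellipse has center $3t/2$ and major semi-axis $5t/8$. Every point of the ellipse therefore has real part at least $\gamma/4$ and modulus at most $3$.

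Let $G_j$ be the positive semidefinite matrix with entries $(x_i\cdot x_l)^j$, and put
$$G(w)=\sum_{j\le J}w_jG_j+w_{J+1}I .$$
On the product of the ellipses, $\operatorname{Re}(v^*G(w)v)\ge\frac\gamma4|v|^2$ for every $v\in\mathbb C^m$. Hence $\|G(w)^{-1}\|\le4/\gamma$. For each $x\in\mathbb S$, the map $w\mapsto F_w(x)$ is thus analytic there, with
$$|F_w(x)|\le3p\sqrt m\cdot4\|y\|/\gamma\le q^{15b}.$$

Interpolate one variable at a time. For real $w$ in the box, this yields weights $\ell_v(w)$, indexed by the grid points $v$ of the box, such that $\sum_v\ell_v(w)=1$, $\sum_v|\ell_v(w)|\le\Lambda^p$, and
$$\Big\|F_w-\sum_v\ell_v(w)F_v\Big\|_\infty\le4p\Lambda^pq^{15b}2^{-r}\le\tfrac14\sqrt\epsilon .$$
The last inequality holds for large $q$ because $r\ge\log^2q$.

At termination, $\mathrm{sd}(F_v-f)\le\sqrt{\epsilon'}$ for every grid point. So every $w$ in a kept box satisfies
$$\mathrm{sd}(F_w-f)\le\Lambda^p\sqrt{\epsilon'}+\tfrac14\sqrt\epsilon=\tfrac34\sqrt\epsilon. \tag{11}$$

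*Step 4: from surrogates to all kernels.* Let $(K,\lambda)$ satisfy the hypotheses. Set
$$w_j=\max(a_j,\gamma)\quad(j\le J),\qquad w_{J+1}=\lambda+\sum_{j>J}a_j .$$
Then $w\in[\gamma,2]^p$ and $B_w(f)\le B_K(f)\le B$. So $w$ lies in a kept box, and (11) applies.

Let $E=K_{XX}+\lambda I-G(w)$. By the choice of $w_{J+1}$, its diagonal entries have modulus at most $p\gamma$. By (10), its other entries have modulus at most $p\gamma+(3\theta)^{J+1}$. Since $\theta^J\le q^{-11b}$, all entries are at most $q^{-10b}$ in modulus, and so
$$\|E\|\le q^{-7b}. \tag{12}$$
Writing $K_w$ for the surrogate kernel, (2) similarly gives
$$\|K(x_i,\cdot)-K_w(x_i,\cdot)\|_{L^2(P)}\le p\gamma+\theta^{J+1}+P(|x_i\cdot z|>\theta)^{1/2}\le q^{-10b}. \tag{13}$$

By (4) and (12), $G(w)\succeq q^{-b}I$ and $G(w)+E\succeq\frac12q^{-b}I$. Let $\tilde\alpha=G(w)^{-1}y$ and $\alpha=(G(w)+E)^{-1}y$. Then
$$\|\tilde\alpha\|\le q^{3b},\qquad\|\alpha-\tilde\alpha\|=\|(G(w)+E)^{-1}E\tilde\alpha\|\le2q^{-3b}.$$
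Using $|K|\le1$ and (13),
$$\|F^{K,\lambda}-F_w\|_{L^2(P)}\le\sqrt m\,\big(\|\alpha-\tilde\alpha\|+q^{-10b}\|\tilde\alpha\|\big)=O(q^{-3b/2})\le\tfrac14\sqrt\epsilon .$$
Together with (11), this gives $\mathrm{sd}(F^{K,\lambda}-f)\le\sqrt\epsilon$. ∎

Changing $K$ by $q^{-11b}$ in supremum norm preserves (12) and (13), which proves the remark after Theorem 1.

**Proof of Corollary 1.** Here $x_1,\dots,x_n$ denote the inputs of $D$. Let $\alpha=(K^0_{XX}+\lambda_0I)^{-1}y$ and $T_j=a^0_j\sum_i\alpha_ix_i^{\otimes j}$. Then $F_D(x)=\sum_{j\ge0}\langle T_j,x^{\otimes j}\rangle$, and
$$\sum_j\|T_j\|^2/a_j^0=\alpha^\top K^0_{XX}\alpha\le n/\nu,\qquad\|\alpha\|_1\le n/\nu\le q^{2b}.$$

Let $f$ be the truncation of this series at degree $k=12b$. We have $|F_D(z)-f(z)|\le\sum_i|\alpha_i||x_i\cdot z|^{k+1}$. By (2) with $t=q^{-1/4}$, each function $|x_i\cdot z|^{k+1}$ has $L^2(P)$ norm at most $2q^{-3b}$. Hence
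$$\|F_D-f\|_{L^2(P)}\le2q^{-b}\le\tfrac12\sqrt\epsilon .$$

Under (5), $B_K(f)\le B:=q^{\eta/3}n/\nu\le q^{3b}$. Apply Theorem 1 to $f$ with $(3b,\eta/3,\epsilon/4)$ in place of $(b,\eta,\epsilon)$. The size is at most $4q^{2\eta/3}n/(\nu\epsilon\Gamma)$, which is within the stated bound for large $q$. The triangle inequality gives error at most $\epsilon$. ∎

## C Proof of Theorem 2

**Lemma 3.** *For every $k$ there is $c_0>0$ with the following property. Take $N'$ real polynomials of degree at most $k+1$ in at most $c_0N'$ variables. Call $\sigma\in\{\pm1\}^{N'}$ matched if, at some point, the signs of the polynomials agree with $\sigma$ in all but at most $N'/16$ places. Then at most $2^{0.6N'}$ vectors are matched.*

*Proof.* With $\ell\le N'$ variables, the polynomials realize at most $(8e(k+1)N'/\ell)^\ell$ sign vectors in $\{-,0,+\}^{N'}$ (Warren, 1968; Goldberg and Jerrum, 1995). For small $c_0$ this is at most $2^{N'/4}$. Each sign vector matches at most $\sum_{i\le N'/16}\binom{N'}i\le2^{0.34N'}$ vectors $\sigma$. ∎

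**Part 1.** By the Funk–Hecke formula, $\mathbb E_z[K(x,z)e_I(z)]$ equals $e_I(x)$ times a constant independent of $x$ and $I$. Any model $F$ trained on $m$ points therefore has coefficients
$$\mathbb E[Fe_I]=\sum_{i\le m}\beta_ix_i^I$$
for some real $\beta_i$, whatever the kernel, ridge and labels. These are $N$ polynomials of degree $k+1$ in $m(d+1)$ variables. Smaller datasets are included by setting some $\beta_i$ to zero.

By Bessel's inequality, each coefficient whose sign differs from $\sigma_I$ contributes at least $1/N$ to the error. So if $F$ learns $f_\sigma$, then $\sigma$ is matched. When $m(d+1)\le c_0N$, Lemma 3 bounds the probability of this by $2^{-0.4N}$.

For a pool, there are at most $n^m$ choices of inputs, and each leaves only the $m$ variables $\beta_i$. If $m\le\min\{c_0N,\ N/(5\log_2n)\}$, the probability is at most $2^{-0.2N}$. ∎

**Part 2.** We first show that serving two ridge values forces the teacher to be large on the dataset.

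Let $K=(x\cdot x')^k$ and $f=f_\sigma$. The Hilbert space of $K$ consists of the functions $F=\langle T,x^{\otimes k}\rangle$ with $T$ symmetric and $\|F\|_K=\|T\|$. In particular $B:=\|f\|_K^2=\kappa^2/k!$.

For a standard Gaussian vector $g$, the degree-$k$ Hermite component of $\langle T,g^{\otimes k}\rangle$ has second moment $k!\|T\|^2$. Also $\mathbb E|g|^{2k}=\kappa^2$. Since $F$ is odd,
$$\operatorname{Var}_P(F)=\kappa^{-2}\,\mathbb E\langle T,g^{\otimes k}\rangle^2\ge\|F\|_K^2/B .$$
The two trained models therefore satisfy $\|F_\lambda-f\|_K\le\sqrt B/4$.

Let $\Sigma=\sum_iK(x_i,\cdot)\otimes K(x_i,\cdot)$. By the normal equations, $(\Sigma+\lambda)F_\lambda$ does not depend on $\lambda$. With $U=F_{1/2}-F_1$, this gives $\Sigma U=F_1-\frac12F_{1/2}$. Hence
$$\|U\|_K\le\tfrac12\sqrt B,\qquad\|\Sigma U-\tfrac12f\|_K\le\tfrac38\sqrt B .$$
It follows that $\langle f,\Sigma U\rangle\ge B/8$ and $\langle U,\Sigma U\rangle\le7B/16$. The Cauchy–Schwarz inequality for the positive semidefinite operator $\Sigma$ now yields
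$$\sum_{i\le m}f(x_i)^2=\langle f,\Sigma f\rangle\ge\frac{(B/8)^2}{7B/16}=\frac B{28}. \tag{14}$$

Next we bound how large the teacher can be on a corrupted image. Let $Z_i$ be the maximum of $f_\sigma^2$ over the points of $\mathbb S$ that agree with $z_i$ outside $M_i$. These points lie in an $s$-dimensional ball of radius $|(z_i)_{M_i}|$.

Since $\kappa^2/N=O_k(1)$ and
$$\sum_I(x^I-x'^I)^2\le\|x^{\otimes k}-x'^{\otimes k}\|^2\le k^2|x-x'|^2,$$
the process $x\mapsto f_\sigma(x)$ has sub-Gaussian increments of scale $O_k(|x-x'|)$. Its pointwise second moment is $O_k(1)$.

For such a process on a subset of an $s$-dimensional ball of radius $t$, Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the expected squared oscillation by $O_k(st^2)$. As $\mathbb E|(z_i)_{M_i}|^2=s/d$,
$$\mathbb EZ_i\le C_k(1+s^2/d).$$

Let $m_0=\lfloor B/(280C_k(1+s^2/d))\rfloor$. By Markov's inequality, $\sum_{i\le m_0}Z_i<B/28$ with probability at least $0.9$. On this event (14) forces $m>m_0$. Finally, $B\ge d^k/k!$ and $s^2/d=(1-\rho)^2d$. ∎

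**Part 3.** Whatever its ridge, the model of $K_j$ has the form $N^{-1/2}\sum_I\omega_{j,I}\,Q_{j,I}\,e_I$, where $Q_{j,I}=\sum_{i\le m}\beta_{j,i}x_i^I$ for some real $\beta_{j,i}$. Its error is $N^{-1}\sum_I(\omega_{j,I}Q_{j,I}-1)^2$.

Encode $\omega_{j,I}=1$ by $+1$ and $\omega_{j,I}=2$ by $-1$. If the sign of $Q_{j,I}-\frac23$ differs from this code, then $(\omega_{j,I}Q_{j,I}-1)^2\ge\frac19$. If every kernel has error at most $1/144$, this happens for at most $dN/16$ pairs $(j,I)$.

The code of $\omega$ is then matched by $dN$ polynomials of degree $k+1$ in $2md$ variables, and these polynomials do not depend on $\omega$. For $m\le c_0N/2$, Lemma 3 provides an $\omega$ that is not matched. ∎

## D Proof of Theorem 3

Put $\delta=q^{-1/2}$. For a continuous function $h$, let $\Delta$ be the maximum of $|h(x)-h(x')|$ over pairs at geodesic distance at most $\delta$. Subdividing geodesics gives $|h(x)-h(x')|\le\Delta(1+\mathrm{dist}(x,x')/\delta)$ for all pairs. Hence
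$$\tilde h(x)=\max_{x'}\big[h(x')-\tfrac\Delta\delta\,\mathrm{dist}(x,x')\big]$$
is $(\Delta/\delta)$-Lipschitz and satisfies $h\le\tilde h\le h+\Delta$. Applying (1) to $\tilde h$ gives
$$\mathrm{sd}(h)\le\mathrm{sd}(\tilde h)+\Delta\le2\Delta. \tag{15}$$

Start with the empty dataset. Suppose that some learner, with current minimizer $\vartheta_0$, has error above $\epsilon$. Apply (15) to $h=f-F_{\vartheta_0}$. This gives points $x,x'$ with $|x-x'|\le\delta$ and $h(x)-h(x')=\Delta$, where $\Delta^2\ge\epsilon/4$. Append both points, labeled by $f$.

We claim that this learner's optimal value increases by at least $q\epsilon/(16L^2)$. Let $\mathcal L$ be its objective (6) before the addition. Take any $\vartheta$, and put $g=F_\vartheta-F_{\vartheta_0}$ and $t=g(x)-g(x')$. Optimality of $\vartheta_0$, convexity of the squared loss and (7) give
$$\mathcal L(\vartheta)-\mathcal L(\vartheta_0)\ \ge\ \mathcal L(\vartheta)+\mathcal L(\vartheta_0)-2\mathcal L\big(\tfrac{\vartheta+\vartheta_0}2\big)\ \ge\ \frac{t^2}{2L^2\delta^2}.$$
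The residuals of $F_\vartheta$ at the two new points differ by $\Delta-t$. So the new objective at $\vartheta$ exceeds $\mathcal L(\vartheta_0)$ by at least
$$\frac{t^2}{2L^2\delta^2}+\frac{(\Delta-t)^2}{2\lambda}\ \ge\ \frac{\Delta^2}{2(L^2\delta^2+\lambda)}\ \ge\ \frac{q\epsilon}{16L^2}.$$
This proves the claim.

The optimal values of the other learners do not decrease. Each optimal value lies in $[0,B]$, because the parameter representing $f$ has zero loss. The process therefore stops after at most $16RL^2B/(q\epsilon)$ pairs. ∎

**Verification of Example 2.** Given $\mu,\mu'\in\Theta$, let $\bar\mu$ be their midpoint. Write $d\mu=(1+u)\,d\bar\mu$ and $d\mu'=(1-u)\,d\bar\mu$. The bracket in (7) equals
$$A^2\int\big[(1+u)\log(1+u)+(1-u)\log(1-u)\big]\,d\bar\mu\ \ge\ A^2\int u^2\,d\bar\mu .$$
By Cauchy–Schwarz and the Lipschitz bound on $\psi$, the left side of (7) is at most
$$4A^2\int\big(v\cdot(x-x')\big)^2d\bar\mu\int u^2\,d\bar\mu\ \le\ 4S|x-x'|^2A^2\int u^2\,d\bar\mu .$$
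So (7) holds with $L^2=2S$.

Minimizers exist. Sublevel sets of $\mathrm{KL}(\cdot\|\mu_0)$ are weakly compact and have bounded second moments, so $\mu\mapsto F_\mu(x)$ is continuous on them. The spectral constraint is weakly closed.

Finally, drop the constraint and let the labels come from $F_{\mu^*}$. Any minimizer $\mu$ has $\mathrm{KL}(\mu\|\mu_0)\le\mathrm{KL}(\mu^*\|\mu_0)$. For a unit vector $e$, the Donsker–Varadhan inequality gives
$$\tfrac14\int(v\cdot e)^2d\mu\le\mathrm{KL}(\mu\|\mu_0)+\log\int\exp\big(\tfrac14(v\cdot e)^2\big)\,d\mu_0\le\mathrm{KL}(\mu^*\|\mu_0)+\tfrac12\log2 .$$
The same bound applies to $\mu^*$. Both measures therefore satisfy the constraint with $S=4\,\mathrm{KL}(\mu^*\|\mu_0)+2$, and the constrained and unconstrained learners coincide on such data. ∎
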